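# Certain Answers to Finite Accumulation over Order-Incomplete Data Have No Dichotomy, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accumulation query multiplies, in a monoid, the values of the tuples of an ordered relation. When the order is only partially known, the answer is *certain* if all linear extensions give the same product. We study the data complexity of certainty for position-invariant accumulation in a fixed finite monoid. Assuming P ≠ NP, we show that some monoids have a certainty problem that is neither in P nor coNP-complete, that infinitely many inequivalent complexities occur, and that tractability cannot be decided from the multiplication table. For every rational $d>0$ we also give a monoid whose certainty problem takes time $n^{O(\log^d n)}$, which is optimal under the Exponential Time Hypothesis. All these results hold for aperiodic monoids, where possibility is known to have a decidable dichotomy, and for a single join of two totally ordered relations. The main tool is a lattice theorem for walks under precedence constraints, which yields a new polynomial-time algorithm for certainty.

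## 1 Introduction

Logs merged from several machines, concurrent edits, and combined rankings all produce data whose order is only partly known. Such data is often summarized by an order-dependent computation, for instance by running a finite-state monitor over it. One then needs to know whether the missing order information can affect the result.

Amarilli, Ba, Deutch and Senellart [1] formalized this question with partially ordered relations and accumulation in a monoid. They introduced the problems POSS and CERT, which ask whether a value is obtained on some linear extension, or on all of them. They proved that CERT is tractable for cancellative monoids, and that both problems are hard for a particular finite monoid. As a goal for further work, they proposed a dichotomy for POSS with a syntactic description of the tractable cases.

Amarilli and Paperman [2] obtained such a dichotomy for finite *aperiodic* monoids, which correspond to the first-order definable properties of lists. There, possibility is in NL if the monoid belongs to the variety **DA**, and is intractable otherwise. It is natural to expect a similar classification for certainty, the problem that a system must solve before it reports a single answer.

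We show that no such classification exists unless P = NP, even for aperiodic monoids. Our contributions are the following.

**General complexity results (Section 3).** With every Turing machine we associate a finite aperiodic monoid, and we bound the complexity of its certainty problem from above and below in terms of the inputs that the machine accepts. If P ≠ NP, this gives infinitely many intermediate complexities and makes tractability undecidable. Under the Exponential Time Hypothesis (ETH), it gives a dense scale of optimal quasi-polynomial running times. Possibility is NP-complete for all these monoids.

**A new tractable case (Section 4).** We give a polynomial-time certainty algorithm for a class of automata whose possibility problem can be NP-complete. The algorithm over-approximates the reachable order ideals by lattices of sets. We prove that the approximation is exact whenever the answer is certain, which is enough to decide certainty.

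**The monoid of a Turing machine (Sections 5 and 6).** The monoid combines a *verifier*, which solves a hard interleaving problem, with two *guards*. An instance can offer the verifier many independent choices only if it contains an accepting computation on a large input. Otherwise the guards already settle the question. The difficult part is the upper bound. The input may use any partial order, any monoid element as a label, and any candidate value, so the guards must themselves be tractable on all such inputs.

Section 2 gives the definitions. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Data Model and Problem Definition

### 2.1 Accumulation

A *po-relation* [1] is a finite poset whose elements carry tuples. A *position-invariant* accumulation operator maps each tuple to a monoid by a fixed function $h$ and multiplies the results along a linear extension. Only the images under $h$ matter, so we work with labeled posets.

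**Definition 2.1.** Let $M$ be a finite monoid. The input consists of a poset $P$ with $n$ elements labeled in $M$, and a value $g\in M$. The problem $\mathrm{CERT}(M)$ asks whether the product of the labels is $g$ along every linear extension of $P$. The problem $\mathrm{POSS}(M)$ asks whether it is $g$ along some linear extension.

These problems are in coNP and NP, respectively. Every query of [1] with position-invariant accumulation in $M$ has a certainty problem that reduces to $\mathrm{CERT}(M)$, because the relational part of the query can be evaluated in polynomial time.

Our lower bounds use only the query
$$\mathrm{accum}_{h,\oplus}\bigl(\Pi_2(\sigma_{.1=.3}(R_1\times_{\mathrm{DIR}}R_2))\bigr),$$
where $R_1$ and $R_2$ are binary and $h$ decodes names of elements of $M$. In the direct product $\times_{\mathrm{DIR}}$, one pair precedes another if it does so in both components. We write $\mathrm{CERT}^{\mathrm{tot}}(M)$ for the certainty problem of this query on *totally ordered* relations $R_1,R_2$. If they list the same pairs (key, label) in two orders, the query accumulates over the intersection of these orders.

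### 2.2 Automata

Our automata are finite, deterministic and complete, without initial or final states. Their states are divided into *live states* and *sinks*, and every letter fixes every sink. We write $q\cdot w$ for the state reached from $q$ by the word $w$. The *transition monoid* consists of the maps $q\mapsto q\cdot w$. It is *aperiodic* iff $q\cdot w^k=q$ with $k\ge1$ always implies $q\cdot w=q$.

We consider posets whose elements, called *blocks*, are labeled by nonempty words. Such a poset is *certain from $q$*, with *value* $\tau$, if every linear extension leads from $q$ to $\tau$.

The linear extensions of an induced subposet are exactly the restrictions of the linear extensions of the whole poset. We may therefore erase letters that an automaton ignores, and delete elements whose label is empty. After choosing a representative word for each element of a transition monoid $M$, solving $\mathrm{CERT}(M)$ amounts to deciding certainty from every state and evaluating one linear extension.

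An *ideal* is a downward closed subset of $P$. An element is *available* at an ideal $I$ if it is not in $I$ but all smaller elements are. A *prefix* is an initial segment of a linear extension. We use the same name for a prefix and for its set of elements.

### 2.3 Hardness assumptions

The *binary shuffle problem* asks whether a word $w$ over two letters is an interleaving of given *source words* $s_1,\dots,s_k$. It is NP-complete [13]. We also use the following reduction.

**Fact 2.2** ([3, Construction 2.7 and Lemma 2.10]). *From a graph and a number $k$, one can compute in polynomial time a binary shuffle instance with $k+2$ source words that is positive iff the graph has a dominating set of size $k$.*

ETH [10] implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

## 3 General Complexity Results

Let $\mathcal T$ be a deterministic Turing machine with unary inputs $\star^m$. Its *capacity* $z(n)$ is the largest $m\le n$ such that $\mathcal T$ accepts $\star^m$ within $n$ steps, or $0$ if there is none. The results of this section follow from one theorem, proved in Sections 5 and 6.

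**Theorem 3.1.** *From $\mathcal T$ one can compute a finite aperiodic monoid $M_{\mathcal T}$ with the following properties.*

*(a) $\mathrm{CERT}(M_{\mathcal T})$ can be solved in time $n^{O(z(n)+1)}$.*

*(b) Given a binary shuffle instance with $k$ source words, and an accepting computation of $\mathcal T$ on some $\star^m$ with $m\ge 2k+2$, one can compute in polynomial time an instance of $\mathrm{CERT}^{\mathrm{tot}}(M_{\mathcal T})$ that is positive iff the shuffle instance is negative.*

*(c) $\mathrm{POSS}(M_{\mathcal T})$ is NP-complete.*

Table 1 lists the cases that we use. Its first two lines are immediate from (a) and (b).

| Behavior of $\mathcal T$ | $\mathrm{CERT}(M_{\mathcal T})$ and $\mathrm{CERT}^{\mathrm{tot}}(M_{\mathcal T})$ | Assumption |
|---|---|---|
| Accepts finitely many inputs | in P | none |
| Accepts all large inputs in polynomial time | coNP-complete | none |
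| Alternates between acceptance and rejection (Thm. 3.2) | neither in P nor coNP-hard | P ≠ NP |
| Accepts $\star^m$ after $2^{\Theta(m^{1/d})}$ steps (Thm. 3.4) | time $n^{O(\log^d n)}$, not $n^{o(\log^d n)}$ | ETH (lower bound) |

*Table 1: Summary of the complexity results.*

We first rule out a dichotomy, and in fact any classification into finitely many complexities.

**Theorem 3.2.** *Assume P ≠ NP. There are finite aperiodic monoids $M_1,M_2,\dots$ such that the problems $\mathrm{CERT}(M_i)$ are not in P, not coNP-hard, and pairwise inequivalent under polynomial-time Turing reductions. The same holds for the problems $\mathrm{CERT}^{\mathrm{tot}}(M_i)$.*

*Proof.* Let $Z_1,\dots,Z_k$ be decidable problems outside P. We construct $M$ such that $\mathrm{CERT}^{\mathrm{tot}}(M)$ is not in P and no $Z_j$ reduces to $\mathrm{CERT}(M)$. The theorem follows by applying this repeatedly, to SAT and to the problems $\mathrm{CERT}^{\mathrm{tot}}(M_i)$ already obtained.

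We use Ladner's delayed diagonalization [11]. By the recursion theorem, the machine $\mathcal T$ that we define may use its own description. It can thus compute $M=M_{\mathcal T}$ and solve both certainty problems for $M$ by brute force. Enumerate the following requirements, giving even numbers to the first kind and odd numbers to the second.

- For each clocked polynomial-time machine: it does not decide $\mathrm{CERT}^{\mathrm{tot}}(M)$.
- For each clocked polynomial-time oracle machine and each $j$: with oracle $\mathrm{CERT}(M)$, it does not decide $Z_j$.

Consider the process that treats the requirements in order, each time searching exhaustively for an input on which the machine in question errs. On input $\star^m$, the machine $\mathcal T$ simulates $m$ steps of this process and accepts iff the current requirement has an even number. This takes polynomial time.

Suppose that the process stays forever on an even requirement. Then $\mathrm{CERT}^{\mathrm{tot}}(M)$ is in P. It is also coNP-hard, because $\mathcal T$ accepts all large inputs. This contradicts P ≠ NP.

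Suppose that it stays forever on an odd requirement. Then some $Z_j$ reduces to $\mathrm{CERT}(M)$, which is in P because $\mathcal T$ accepts finitely many inputs. This is again a contradiction. Hence all requirements are met. ∎

The tractable monoids also have no effective description.

**Theorem 3.3.** *Assume P ≠ NP. Given the multiplication table of a finite aperiodic monoid $M$, it is undecidable whether $\mathrm{CERT}(M)$ is in P. Neither the tractable nor the intractable tables are recursively enumerable. The same holds for $\mathrm{CERT}^{\mathrm{tot}}(M)$.*

*Proof.* Given a machine $\mathcal N$, let $\mathcal T$ accept $\star^m$ iff $\mathcal N$ halts on the empty input within $m$ steps. Both problems for $M_{\mathcal T}$ are coNP-complete if $\mathcal N$ halts, and in P otherwise. Exchanging acceptance and rejection in $\mathcal T$ exchanges the two outcomes. ∎

Under ETH we can prescribe the running time.

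**Theorem 3.4.** *For every rational $d>0$ there is a finite aperiodic monoid $M$ such that $\mathrm{CERT}(M)$ can be solved in time $n^{O(\log^d n)}$. Under ETH, neither $\mathrm{CERT}(M)$ nor $\mathrm{CERT}^{\mathrm{tot}}(M)$ can be solved in time $n^{o(\log^d n)}$.*

*Proof.* Let $\mathcal T$ accept every $\star^m$, after at least $2^{m^{1/d}}$ and at most $2^{O(m^{1/d})}$ steps. Then $z(n)\le\log_2^d n$, which gives the upper bound.

Given a 3-CNF formula with $N$ variables, split the variables evenly into $k=\lceil N^{d/(d+1)}\rceil$ groups. Following Pătraşcu and Williams [12], create for each group a clique made of its assignments and one extra vertex. Add one vertex per clause, adjacent to the assignments that satisfy it. This graph has $2^{O(N^{1/(d+1)})}$ vertices, and it has a dominating set of size $k$ iff the formula is satisfiable.

Apply Fact 2.2, and then Theorem 3.1(b) with $m=2k+6$. The resulting instance is computed in time $2^{O(N^{1/(d+1)})}$, so its size $n$ satisfies $\log^{d+1}n=O(N)$. An algorithm running in time $n^{o(\log^d n)}$ would thus solve 3-SAT in time $2^{o(N)}$. ∎

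## 4 A Tractable Case: Asymmetric Path Automata

Our guards will be built from automata of the following kind.

**Definition 4.1.** A *path automaton* is an automaton in which every letter labels at most one transition between live states. For a sink $\tau$ and live states $q,r$, write $q\rhd_\tau r$ if some letter leads from $r$ to a live state and from $q$ to $\tau$. The automaton is *asymmetric* if, for every sink $\tau$, we never have both $q\rhd_\tau r$ and $r\rhd_\tau q$.

**Theorem 4.2.** *For every asymmetric path automaton, one can decide in polynomial time whether a poset labeled by words is certain from a given state.*

**Example 4.3.** Take two live states, with transitions $0\xrightarrow{a}1$ and $1\xrightarrow{b}0$. If the two remaining transitions go to different sinks, the automaton is asymmetric, so certainty is tractable.

If they go to the same sink, certainty is coNP-complete. Indeed, on a poset with equally many labels $a$ and $b$, it fails from state $0$ to have the sink as a certain value iff some linear extension is in $(ab)^*$, and this is NP-hard to decide [2, Theorem 3.6]. Thus, if P ≠ NP, tractability of certainty does not pass to quotients.

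We prove Theorem 4.2 in the rest of this section, using an abstract setting that will be needed again in Section 6.

### 4.1 Trails form lattices

A *system* is a finite poset $P$ with a start state $q_0$, in which some elements $x$, called *moves*, have a source state $\mathrm{src}(x)$ and a target state $\mathrm{tgt}(x)$. A *trail* is a prefix made of moves that form a walk from $q_0$.

Let $\rhd$ be an asymmetric relation on states. The system is *disciplined* if, whenever a move $y$ is available after a trail ending in state $q$, we have
$$\mathrm{src}(y)=q\quad\text{or}\quad q\rhd\mathrm{src}(y).$$
Removing a trail from a disciplined system, and starting from its last state, gives a disciplined *residual system*.

**Proposition 4.4.** *In a disciplined system, if two trails $S$ and $T$ end with the same move $x$, then $S\cup T$ and $S\cap T$ can be ordered into trails that end with $x$.*

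To prove this, we first study how trails return to $q_0$. A trail is *closed* if it ends in $q_0$; this includes the empty trail. Cutting a trail at its visits to $q_0$ divides it into *excursions*. The first move of an excursion, its *opener*, is its only move with source $q_0$. An excursion is *complete* if it ends in $q_0$.

Call a state $r$ *near* if $r=q_0$ or $r\rhd q_0$, and call a trail *near* if all its moves have near sources. Discipline and asymmetry give the following.

> (∗) A move with a near source that is available after a closed trail has source $q_0$.

**Lemma 4.5.** *In a disciplined system, let $U$ be a closed trail and $T$ a near trail.*

*(i) Every element of an excursion of $T$ is greater than or equal to its opener.*

*(ii) Every excursion of $T$ is contained in $U$ or disjoint from $U$.*

*(iii) Appending to $U$ the excursions of $T$ that are disjoint from $U$ gives a trail. The excursions of $T$ contained in $U$ also form a trail.*

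*Proof.* Let $E_1,\dots,E_k$ be the excursions of $T$. If (i) fails for $E_j$, consider the first element of $E_j$ for which it fails. This element is available after $E_1\cdots E_{j-1}$ and is not the opener, contradicting (∗).

We prove (ii) and the first part of (iii) by induction on $j$. Suppose that we have built a closed trail $U_{j-1}$ enumerating $U\cup E_1\cup\dots\cup E_{j-1}$. If the opener of $E_j$ is not in the ideal $U$, then $E_j$ is disjoint from $U$ by (i), and we can append it. If the opener is in $U$, then all of $E_j$ is in $U$. Otherwise the first element of $E_j$ outside $U$ would be available after $U_{j-1}$, contradicting (∗).

Finally, the excursions contained in $U$ form a walk, and they enumerate the ideal $T\cap U$ in the order of $T$. ∎

*Proof of Proposition 4.4.* We use induction on $|P|$. Write $S=S_0S_1$, where $S_0$ is the longest proper prefix of $S$ that is closed and near. Write $T=T_0T_1$ likewise. By Lemma 4.5, the sets $S_0\cup T_0$ and $S_0\cap T_0$ are enumerated by closed near trails $U$ and $U'$. Note that $x\notin U$, and that all moves of $U$ have near targets.

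Let $S_2$ be the longest prefix of $S_1$ such that $S_0S_2$ is near. It is nonempty, and by maximality of $S_0$ it is a single excursion. Call its opener $a$. The last move of $S_2$ either is $x$ or has a target that is not near, so it is not in $U$. By Lemma 4.5, $S_2$ is disjoint from $U$ and $US_2$ is a trail. Define $T_2$ and its opener $b$ in the same way. We use the following observation and its counterpart for $T$.

> (†) If a move $y\ne a$ with source $q_0$ is available after $S_0$ or after $U$, then $S_2=S_1$.

Indeed, $y\notin S_2$, so $y$ is still available after $S_0S_2$ or after $US_2$. By discipline, $S_2$ ends in a near state. Its maximality then gives $S_2=S_1$.

We claim that $US_1$ is a trail. This is clear if $U=S_0$ as sets. Otherwise, the first move of $U$ outside $S_0$ is available after $S_0$. It has source $q_0$ by (∗), and it differs from $a$ because $a\notin U$. So $S_1=S_2$ by (†), and the claim holds. Symmetrically, $UT_1$ is a trail.

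Next, we claim that $a=b$. Both moves are available after $U$, so if they differ, (†) gives $S_1=S_2$ and $T_1=T_2$. Then $a\le x$ by Lemma 4.5(i). Hence $a$ belongs to the ideal $U\cup T_1$, and so to $T_1$. But $b$ is the only move of $T_1$ with source $q_0$, a contradiction.

If $a=x$, then $S_1=T_1=x$. Otherwise we apply the induction hypothesis to the residual system after $Ua$. In both cases we obtain trails $UV$ and $UW$ ending with $x$, where $V$ enumerates $S_1\cup T_1$ and $W$ enumerates $S_1\cap T_1$.

The trail $UV$ enumerates $S\cup T$. Since $S_1$ and $T_1$ avoid $U$, the walk $U'W$ enumerates $S\cap T$. It is a prefix, because $S\cap T$ is an ideal and both $U'$ and $UW$ are prefixes. ∎

### 4.2 Computing the lattices

For a move $x$, let $\mathrm{Reach}(x)$ be the family of ideals enumerated by trails that end with $x$. For the empty trail we use an extra index $\varepsilon$, with $\mathrm{Reach}(\varepsilon)=\{\emptyset\}$ and $\mathrm{tgt}(\varepsilon)=q_0$.

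A *basic clause* is a condition on a set $I\subseteq P$ of the form $y\in I$, or $y\notin I$, or $y\in I\Rightarrow y'\in I$. A conjunction of basic clauses is a 2-CNF formula whose models are closed under union. In polynomial time we can thus test its satisfiability and find its largest model. We can also list its models in polynomial time per model. The availability of a given element is such a conjunction.

**Lemma 4.6.** *For any system, one can compute in polynomial time conjunctions of basic clauses that define families $\mathrm{Inv}(x)\supseteq\mathrm{Reach}(x)$. If the system is disciplined, then $\mathrm{Inv}(x)=\mathrm{Reach}(x)$ for all $x$.*

*Proof.* We may assume that $P$ is nonempty. For a family $\mathcal F$ of subsets of $P$, let $\langle\mathcal F\rangle$ be the family defined by all basic clauses that hold throughout $\mathcal F$.

If $\mathcal F$ is closed under union and intersection, then $\langle\mathcal F\rangle=\mathcal F$, as in Birkhoff's representation [4]. This is clear when $\mathcal F$ is empty. Otherwise, any $I\in\langle\mathcal F\rangle$ is the union of the least member of $\mathcal F$ and, for each $y\in I$, the least member containing $y$.

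Start with $\mathrm{Inv}(\varepsilon)=\{\emptyset\}$ and all other families empty. For an index $x$ and a move $y$ with $\mathrm{tgt}(x)=\mathrm{src}(y)$, let
$$\mathcal F_{x,y}=\{I\cup\{y\} : I\in\mathrm{Inv}(x),\ y\text{ is available at }I\}.$$
As long as some $\mathcal F_{x,y}$ is not contained in $\mathrm{Inv}(y)$, replace $\mathrm{Inv}(y)$ by $\langle\mathrm{Inv}(y)\cup\mathcal F_{x,y}\rangle$.

We store each family as the set of all basic clauses that it satisfies. Whether a clause holds throughout $\mathcal F_{x,y}$ is a 2-SAT question. Every replacement deletes a clause, so there are $O(n^3)$ replacements.

On termination, $\mathrm{Inv}(x)\supseteq\mathrm{Reach}(x)$ by induction on the length of trails. If the system is disciplined, Proposition 4.4 gives $\langle\mathrm{Reach}(y)\rangle=\mathrm{Reach}(y)$. Every replacement then preserves the inclusions $\mathrm{Inv}(y)\subseteq\mathrm{Reach}(y)$. ∎

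We can now decide certainty without having to test discipline.

*Proof of Theorem 4.2.* Assume that the start state $q_0$ is live, as the problem is otherwise trivial. Call a block a move if it leads from some live state to a live state. Its first letter determines its source, and hence its target. This defines a system.

Let $\tau$ be the state reached on one linear extension. We accept iff the following hold for every index $x$ and every $I\in\mathrm{Inv}(x)$:

- if a block $y$ is available at $I$ and $\mathrm{tgt}(x)\cdot y$ is a sink, then this sink is $\tau$;
- if $I=P$, then $\mathrm{tgt}(x)=\tau$.

This takes polynomially many 2-SAT tests. Every linear extension either is a trail, or begins with a trail followed by a block that leads to a sink. So if we accept, the poset is certain.

Conversely, suppose that the poset is certain. If a move $y$ is available after a trail ending in $q\ne\mathrm{src}(y)$, then the first letter of $y$ leads from $q$ to a sink, which must be $\tau$. The system is therefore disciplined for $\rhd_\tau$, or for the empty relation if $\tau$ is live. Hence $\mathrm{Inv}=\mathrm{Reach}$, and both conditions follow from certainty. ∎

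## 5 The Monoid of a Turing Machine

We now construct $M_{\mathcal T}$ and prove the hardness claims of Theorem 3.1. Each letter of a source word will be encoded by a long chain, called an *item*. An item carries a computation of $\mathcal T$, and an *address* that points into the input of this computation. The target word will be encoded by one more chain, the *backbone*.

### 5.1 Items

We may assume that $\mathcal T$ has one tape, infinite to the right, and starts in a non-accepting state $q_{\mathrm{in}}$ on the first blank $\square$ after its input. A *row* is a configuration, padded with blanks and followed by $\#$, whose length is divisible by 3. Let $\Sigma$ be the alphabet of rows. For words $\alpha,\beta$ of equal length, $[\alpha/\beta]$ is the word over $\Sigma\times\Sigma$ with $\alpha$ on track 1 and $\beta$ on track 2.

A *first section* is a word $u=\star^j\,\mathsf f\,\mathsf s\,u'$ with $j\ge1$, $u'\in\Sigma^*$ and $|u|\equiv2\pmod 3$, where $\mathsf f$ and $\mathsf s$ are new symbols. Its *address* is $j$. The *value* of $\mathsf f$ and of $\mathsf s$ is $\star$, and each symbol of $\Sigma$ is its own value. We write $\mathrm{val}(u)$ for the word of values.

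A *second section* is a word
$$v=[\rho_0/\square^{|\rho_0|}]\;[\rho_1/\rho'_0]\cdots[\rho_\ell/\rho'_{\ell-1}]\qquad(\ell\ge1),$$
where $\rho_0=\star^m q_{\mathrm{in}}\square\cdots\square\#$ is an initial row, each $\rho_{i+1}$ is the successor of the row $\rho'_i$ and has the same length, and $\rho_\ell$ is accepting. Second sections form a regular language. Put
$$\mathrm{up}(v)=\rho_0\cdots\rho_\ell,\qquad \mathrm{low}(v)=\rho'_0\cdots\rho'_{\ell-1}.$$
If $\mathrm{low}(v)$ is a prefix of $\mathrm{up}(v)$, then $\rho_i'=\rho_i$ for all $i<\ell$. In that case $v$ describes an accepting computation on $\star^m$, and we call it a *history* of $m$. Note that $m\le z(|v|)$ for such a history.

An *item* is a word
$$\mathsf o\;u\;\flat\;v\;\natural^e\;\mathsf c,\qquad e\in\{1,4\},$$
where $u$ is a first section, $v$ is a second section, and $\mathsf o,\flat,\natural,\mathsf c$ are new symbols. Its length is divisible by 3. We number its positions from $0$, so an item with address $j$ has $\mathsf f$ at position $j+1$ and $\mathsf s$ at position $j+2$.

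Take a partial deterministic acceptor for the language of items in which every state lies on an accepting path. We let each state record the number of symbols read modulo 3, called its *phase*. We also let it record whether the word read so far:

- equals $\mathsf o\star$ (a *trigger of type 0*, which has phase 2);
- ends with $\flat$ (a *trigger of type 1*, which has phase 1);
- ends with $[\#/\square]$, the last symbol of the first row of $v$ (a *trigger of type 2*, which has phase 1).

Merge the initial and final states into one vertex $\eta$, the *hub*. This gives a strongly connected graph $H$. Its vertices are called *places*, and its edges are called *item letters*. Each item letter has a symbol, and has the phase of its source. We speak of first-section and second-section letters according to their symbols.

The only edge leaving $\eta$ is also the only edge with symbol $\mathsf o$, and we call it $\mathsf o$. Items correspond to the paths from $\eta$ to $\eta$ that do not visit $\eta$ in between.

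The *backbone letters* are the five edges
$$*\to1,\quad 0\to1,\quad 1\to2,\quad 2\to0,\quad 2\to*$$
of a graph on $\{*,0,1,2\}$. Let $\pi(\eta)=*$, and let $\pi(r)$ be the phase of $r$ for every other place. Then $\pi$ maps each item letter $a$ to a backbone letter $\bar a$.

### 5.2 The three automata

The alphabet consists of the item letters, the backbone letters, and a letter $\mathsf{end}$. Each guard has a sink $\bot$. Every guard transition that we leave unspecified goes to *its own separate sink*, and these sinks are called *alarms*.

**The backbone guard $\mathcal B$** ignores item letters. Its live states are $*,0,1,2$. A backbone letter leads from its source to its target, and $\mathsf{end}$ leads from every live state to $\bot$.

**The item guard $\mathcal G$** ignores backbone letters. Its live states are the places and the states of three *tests*. Test 0 has states $A_i$ and $A_{\mathsf s}$. Test $j\in\{1,2\}$ has states $L^j_i$ and $K^j_{i,\sigma}$. Here $i\in\mathbb Z_3$ and $\sigma\in\Sigma$. Table 2 gives the transitions.

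| State | Letter | Next state |
|---|---|---|
| place $r$ | an edge leaving $r$ | its target |
| trigger of type 0 | $\mathsf o$ | $A_2$ |
| trigger of type $j\in\{1,2\}$ | $\mathsf o$ | $L^j_1$ |
| live state other than $\eta$ and the triggers | $\mathsf o$ | $\bot$ |
| any live state | $\mathsf{end}$ | $\bot$ |
| $A_i$ | first-section, phase $i$ | $A_{\mathsf s}$ if the symbol is $\mathsf s$, else $A_{i-1}$ |
| $A_i$ | first-section, phase $i-1$ | $\bot$ |
| $A_{\mathsf s}$ | item letter with symbol other than $\mathsf f$ | $\bot$ |
| $L^j_i$ | second-section, phase $i$, with $\sigma$ on track $j$ | $K^j_{i,\sigma}$ |
| $L^j_i$ | first-section of phase $i$, or symbol $\natural$ | $\bot$ |
| $K^j_{i,\sigma}$ | first-section, phase $i$, value $\sigma$ | $L^j_{i+1}$ |
| $K^j_{i,\sigma}$ | second-section of phase $i+1$, or symbol $\natural$ | $\bot$ |

*Table 2: Transitions of the item guard.*

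The item guard follows one item at a time. If a second item is opened at a trigger, it tries to read the two items alternately. We call the first item the *leader* and the second the *follower*. Test 0 detects equal addresses. Tests 1 and 2 compare $\mathrm{up}(v)$ and $\mathrm{low}(v)$ of the leader with the first section of the follower. Reading out of turn abandons the test and leads to $\bot$.

**The verifier $\mathcal V$** has two transitions for every edge $a:r\to r'$ of $H$:
$$(\pi(r),r)\xrightarrow{\ a\ }(\pi(r),r')\xrightarrow{\ \bar a\ }(\pi(r'),r').$$
The pairs that occur here are its live states, and all are reachable from $(*,\eta)$. From a live state, $\mathsf{end}$ leads to a sink $\mathsf{accept}$, and every remaining letter leads to a sink $\mathsf{reject}$.

While $\mathcal V$ is live, item letters and backbone letters alternate, and its two components evolve as the states of $\mathcal B$ and $\mathcal G$. When $\mathcal V$ accepts, both guards go to $\bot$.

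We define $M_{\mathcal T}$ as the transition monoid of the disjoint union of $\mathcal B$, $\mathcal G$ and $\mathcal V$. It is computable from $\mathcal T$. We also write $\mathcal G_0$ for the quotient of $\mathcal G$ in which all test states and their alarms are merged with $\bot$.

**Lemma 5.1.**

*(i) After erasing ignored letters, $\mathcal B$, $\mathcal G_0$ and each test (with its sinks) are asymmetric path automata.*

*(ii) A word that contains $\mathsf o$, or that spells a path of length at least 2 in $H$, leads from every test state to a sink.*

*(iii) The monoid $M_{\mathcal T}$ is aperiodic.*

*Proof.* For (i), each letter labels at most one live transition in each of these automata, by inspection. An alarm is entered by a single transition, so its relation contains at most one pair, whose states are distinct. The relation $\rhd_\bot$ is empty in $\mathcal B$. In the other automata it consists of the following pairs:

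- in $\mathcal G_0$: $r\rhd_\bot\eta$ for $r\ne\eta$;
- in test 0: $A_i\rhd_\bot A_{i-1}$ and $A_{\mathsf s}\rhd_\bot A_i$;
- in tests 1 and 2: $L^j_i\rhd_\bot K^j_{i,\sigma}$ and $K^j_{i,\sigma}\rhd_\bot L^j_{i+1}$.

All these relations are asymmetric.

For (ii), the claim about $\mathsf o$ is in Table 2. Phases increase along a path of $H$, whereas test 0 requires them to decrease. Tests 1 and 2 alternate between first-section and second-section letters, which are never consecutive in $H$.

For (iii), suppose that $q\cdot w^k=q$ for a live state $q$ of a guard. A test can only be left for a sink, so this cycle lies within one of the path automata of (i). If the guard ignores all of $w$, then $q\cdot w=q$. Otherwise $q$ and $q\cdot w$ are both the source of the first letter of $w$ that is not ignored, so they are equal. For $\mathcal V$, apply this argument to both components. ∎

### 5.3 Hardness

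Fix an item $a_1\cdots a_t$, and let $\omega=a_1\bar a_1\cdots a_t\bar a_t$. (To make sure that items exist, we may add to $\mathcal T$ an unreachable state that accepts in one step.)

The word $\omega$ fixes the states $*$, $\eta$ and $(*,\eta)$, and $\omega^2$ sends every other live state to a sink. For $\mathcal B$ and $\mathcal V$, this happens on the first letter that is not ignored. For $\mathcal G$, the first $\mathsf o$ leads to a sink or starts a test, and the second $\mathsf o$ ends any test.

*Proof of Theorem 3.1(c).* Write $\omega=\alpha\beta$ with $\alpha=a_1\bar a_1$. A product of factors $\alpha$ and $\beta$ fixes $(*,\eta)$ iff it has the form $(\alpha\beta)^k$. For $k\ge2$ it then equals $\omega^2$ in $M_{\mathcal T}$. Hence the NP-hard problem of finding a linear extension in $(ab)^*$ [2, Theorem 3.6] reduces to $\mathrm{POSS}(M_{\mathcal T})$. ∎

*Proof of Theorem 3.1(b).* Write the shuffle instance $w,s_1,\dots,s_k$ over the alphabet $\{1,4\}$. We may assume that $w$ is nonempty. Build a history $v$ of $m$ from the given computation.

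For $1\le i\le k$, let $u_i$ be the first section with address $2i$ and $\mathrm{val}(u_i)=\mathrm{up}(v)\square\square$. It exists because $m\ge2k+2$. Let $X_i(e)$ be the path of $H$ for the item $\mathsf o\,u_i\,\flat\,v\,\natural^e\,\mathsf c$. Its image $Y(e)$ under $\pi$ depends only on its length, and hence only on $e$.

The poset has $k+1$ mutually incomparable chains, with one letter per block:

- the chain $\Lambda_0$ spells $w$ with each $e$ replaced by $Y(e)$;
- for $i\ge1$, the chain $\Lambda_i$ spells $s_i$ with each $e$ replaced by $X_i(e)$.

We add a least block labeled $\omega^2$ and a greatest block labeled $\mathsf{end}$. This order is the intersection of two total orders, which list the chains as $\Lambda_0,\dots,\Lambda_k$ and as $\Lambda_k,\dots,\Lambda_0$. Taking the product along any linear extension as the candidate value, we obtain an instance of $\mathrm{CERT}^{\mathrm{tot}}(M_{\mathcal T})$ in polynomial time.

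Because of the least block, only the start states $*$, $\eta$ and $(*,\eta)$ need to be examined. From $*$, the guard $\mathcal B$ always reaches $\bot$.

We show that $\mathcal G$ never raises an alarm from $\eta$, so that it also always reaches $\bot$. While it is at a place, at most one item is partly read. The next letter that it sees continues this item, or is $\mathsf o$ or $\mathsf{end}$, and none of these raises an alarm. During a test, two items from different chains are partly read. The next item letter continues one of them, or is $\mathsf o$, which leads to $\bot$.

In state $A_i$, the next letters of the two items are first-section letters of phases $i$ and $i-1$. So test 0 can only raise an alarm by reading $\mathsf s$ from one item and then $\mathsf f$ from the other. The test reads position $p+1$ of the leader, then position $p$ of the follower, for $p=1,2,\dots$. Let $j$ and $j'$ be the addresses of the leader and the follower.

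- After the leader's $\mathsf s$, the follower offers position $j+1$. This is $\mathsf f$ only if $j=j'$.
- After the follower's $\mathsf s$, the leader offers position $j'+4$. This is $\mathsf f$ only if $j=j'+3$.

Both cases are excluded, since the addresses are distinct and even.

In tests 1 and 2, the leader always offers a second-section letter or $\natural$. The follower always offers a first-section letter, because its first section is longer than $v$. The phases are those listed in Table 2. The follower's values are the expected ones, because $\mathrm{up}(v)$ and $\mathrm{low}(v)$ are prefixes of every $\mathrm{val}(u_i)$. So these tests raise no alarm either.

It remains to consider $\mathcal V$. It rejects any linear extension that reads $\Lambda_0$ before the other chains. It accepts iff the items are read one after another, with each letter $a$ immediately followed by $\bar a$ from $\Lambda_0$. This can be arranged iff the items can be interleaved so that their lengths match those of the successive factors $Y(e)$ of $\Lambda_0$. That is, it can be arranged iff $w$ is an interleaving of $s_1,\dots,s_k$. Hence the answer is certain iff the shuffle instance is negative. ∎

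## 6 Deciding Certainty on Arbitrary Inputs

We now prove Theorem 3.1(a). Let $P$ be any poset with $n$ blocks labeled by arbitrary words. We decide certainty first for the guards, and then for the verifier.

The *item system* is the system that $\mathcal G_0$ defines on $P$, with start state $\eta$, after backbone letters are erased and empty blocks are deleted. Its trails are called *item trails*. If no linear extension leads $\mathcal G_0$ from $\eta$ to an alarm, then we have:

> (D) A move available after an item trail ending at $r$ has source $r$ or $\eta$.

The item system is then disciplined for the relation $\{(r,\eta):r\ne\eta\}$, and all its trails are near.

### 6.1 The guards

The guards are tractable whatever the behavior of $\mathcal T$.

**Proposition 6.1.** *Certainty from any state of $\mathcal B$ or $\mathcal G$ can be decided in polynomial time.*

*Proof.* Theorem 4.2 covers $\mathcal B$ and the test states. For a place, we add a least block that leads to it from $\eta$, and so assume that the start state is $\eta$. We also erase backbone letters.

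First apply Theorem 4.2 to the quotient $\mathcal G_0$. If $P$ is not certain for $\mathcal G_0$, it is not certain for $\mathcal G$. If it is certain with a value other than $\bot$, it is certain for $\mathcal G$. In the remaining case its value is $\bot$. Then (D) holds, and Lemma 4.6 computes the families $\mathrm{Reach}(x)$ exactly.

Let $\tau$ be the state that $\mathcal G$ reaches on one linear extension. Consider all triples $(x,y,g)$, where $x$ is a move or $\varepsilon$, and $y,g$ are blocks such that $\mathrm{tgt}(x)\cdot y$ is not a place. Compute, if it exists, the largest $J\in\mathrm{Reach}(x)$ such that $y$ is available at $J$ and $g\notin J$. Check that $P\setminus(J\cup\{y\})$ is certain from $\mathrm{tgt}(x)\cdot y$ with value $\tau$. This state is a sink or a test state, so Theorem 4.2 applies.

If $P$ is certain, all checks succeed. Conversely, suppose that some linear extension leads to $\tau'\ne\tau$. Write it as $SyW$, where $S$ is an item trail and $y$ is the block during which $\mathcal G$ leaves the places. Let $x$ be the last move of $S$, or $\varepsilon$ if $S$ is empty. Define a block $g$ and an initial segment $W'$ of $W$ as follows.

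- If a sink is entered during a block of $W$, then $g$ is this block and $W'$ is the part of $W$ before it.
- If a sink is entered during $y$, then $g=y$ and $W'$ is empty.
- If no sink is entered, then $g=y$ and $W'=W$.

The ideal $J$ for $(x,y,g)$ exists and contains $S$. It suffices to show that $J$ is disjoint from $W'$. Indeed, we can then read $W'$ after $J$ and $y$, followed by $g$ in the first case. This reaches $\tau'$, and in the third case it exhausts $P$. So the check for $(x,y,g)$ fails.

Suppose that $f$ is the first block of $W'$ in $J$. It is a move of the item system. All smaller blocks lie in $J$, and $y\notin J$, so they lie in $S$. Thus $f$ is available after $S$. As $f$ is read between two test states, it does not contain $\mathsf o$, so its source is not $\eta$. By (D), its source is $r=\mathrm{tgt}(x)$. In particular $r\ne\eta$, and we can write $S=S'x$.

Some trail enumerates $J$ with $x$ last, so $f$ is not above $x$. Hence $f$ is available after $S'$, and (D) shows that $S'$ ends at $r$, that is, $\mathrm{src}(x)=r$. Now $S'f$ is an item trail after which $x$ is available, so (D) gives $\mathrm{tgt}(f)=r$.

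Therefore $f$ spells a closed path of $H$, which has length at least 3. By Lemma 5.1(ii), it cannot be read between two test states. This is a contradiction. ∎

### 6.2 The verifier

If $P$ is not certain from some state of a guard, we answer no. Assume from now on that it is certain from all of them, and consider a live state $(p,r)$ of $\mathcal V$.

If the value of $\mathcal B$ from $p$, or that of $\mathcal G$ from $r$, is an alarm, then $\mathcal V$ can neither stay live nor accept on a linear extension. So $P$ is certain from $(p,r)$, with value $\mathsf{reject}$.

Otherwise, add if necessary a least block that leads $\mathcal V$ from $(*,\eta)$ to $(p,r)$. We are left with a poset of at most $n+1$ blocks on which *neither guard can reach an alarm* from $*$ or $\eta$. We keep this assumption for the rest of the section. The following result then completes the proof of Theorem 3.1(a).

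**Proposition 6.2.** *Under this assumption, the set of states that $\mathcal V$ reaches from $(*,\eta)$ on the linear extensions of $P$ can be computed in time $n^{O(z(n)+1)}$.*

A *run* is a prefix that keeps $\mathcal V$ live from $(*,\eta)$. Its blocks that contain an item letter form an item trail. A block is *thin* if its whole label is a single item letter. By alternation, every other block of a run contains a backbone letter.

A *checkpoint* is a run that is empty or whose last block changes the first component of the state. Its *configuration* consists of its set of blocks and its last state. We will show that checkpoints have few configurations. We start with the blocks that are not thin.

**Lemma 6.3.** *If a checkpoint ends with the block $c$, then the blocks with a backbone letter that it contains are exactly those that are at most $c$ in $P$.*

*Proof.* A checkpoint is an ideal, so it contains all blocks below $c$. For the converse, consider the system defined by $\mathcal B$ from $*$. As no alarm is reachable, every move available after a trail has the last state of this trail as its source.

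The checkpoint restricts to a trail of this system. Suppose that this trail contains a block that is not at most $c$. Write it as $S\,y\,y_1\cdots y_k$, where $y$ is the last such block and $y_k=c$. No $y_i$ is above $y$. So $y_1$ is available after $S$, and has the same source as $y$. It follows that $Sy_1\cdots y_k$ is a trail.

The move $y$ is available after each $Sy_1\cdots y_i$, for $0\le i\le k$. All these trails therefore end in $\mathrm{src}(y)$. Thus $c$ does not change the state of $\mathcal B$, contrary to the definition of a checkpoint. ∎

A *thin item* is a complete excursion of an item trail that consists of thin blocks. It spells an item, one letter per block. The tests limit the number of thin items that can be available together.

**Lemma 6.4.** *Let $U$ be a closed item trail, and let $E_1,\dots,E_k$ be pairwise disjoint thin items such that every $UE_i$ is an item trail. Then $k\le z(n)+1$.*

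*Proof.* Assume that $k\ge2$. Let $u_i$, $v_i$ and $j_i$ be the two sections and the address of $E_i$. After $U$, any two of these items can be interleaved in any way, and no interleaving may raise an alarm.

Suppose that two of them have the same address $j$. Read positions 0 and 1 of one of them, and position 0 of the other. This starts test 0. Then read position $p+1$ of the leader and position $p$ of the follower, for $p=1,\dots,j+1$. The last two letters have symbols $\mathsf s$ and $\mathsf f$, which raises an alarm. Hence the addresses are distinct.

Now let $i\ge2$. Read $E_1$ up to its trigger of type 1, open $E_i$, and alternate between the two items. After each letter of $v_1$, the next letter of $E_i$ must be a first-section letter with the expected value, since a wrong value or $\flat$ raises an alarm. So $\mathrm{up}(v_1)$ is a prefix of $\mathrm{val}(u_i)$. Using the trigger of type 2, we find that $\mathrm{low}(v_1)$ is also a prefix of $\mathrm{val}(u_i)$.

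As $\mathrm{low}(v_1)$ is the shorter word, it is a prefix of $\mathrm{up}(v_1)$. Thus $v_1$ is a history of some $m$, and $m\le z(n)$ because $|v_1|\le n$. The word $\mathrm{val}(u_i)$ begins both with $\star^mq_{\mathrm{in}}$ and with $\star^{j_i+2}$. So $j_2,\dots,j_k$ are distinct numbers between $1$ and $m$, and $k-1\le z(n)$. ∎

We combine the two lemmas to count configurations.

**Lemma 6.5.** *Checkpoints have at most $(n+2)^{z(n)+3}$ configurations.*

*Proof.* Let $S$ be a nonempty checkpoint. Write its item trail as $CD$, where $C$ is closed and $D$ is either empty or an incomplete excursion. Order the excursions of $C$ by the transitive closure of the relation "some block of $E$ is below some block of $E'$". This is a partial order, since it agrees with the order of the excursions in $C$.

Let $E_1,\dots,E_k$ be the maximal elements among the thin items of $C$. Delete from $C$ these excursions and all excursions above them. What remains is a closed item trail $U$. By maximality, no excursion strictly below an $E_i$ was deleted, so every $UE_i$ is an item trail. Lemma 6.4 gives $k\le z(n)+1$.

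The *signature* of $S$ consists of its last block $c$, the last block $x$ of $CD$, and the set of openers of $E_1,\dots,E_k$. There are fewer than $(n+2)^{z(n)+3}$ signatures, and $c$ and $x$ determine the last state. It remains to show that the signature determines the set of blocks.

Let $S'$ be a checkpoint with the same signature and with item trail $C'D'$. By symmetry, it suffices to prove $S\subseteq S'$. By Lemma 6.3, $S$ and $S'$ have the same non-thin blocks. By Lemma 4.5(ii), any excursion of $C$ that meets $C'$ is contained in $C'$. A thin block of $S$ falls under one of three cases.

1. *It lies in a thin item of $C$.* Each $E_i$ has its opener in $C'$, so it is contained in $C'$. As $C'$ is an ideal of the item system, the same follows step by step for all excursions below the $E_i$. These include all other thin items of $C$.

2. *It lies in another excursion $E$ of $C$.* Then $E$ has a non-thin block, which belongs to $C'$ or to $D'$. If $D'$ met $C$, it would be contained in $C$ by Lemma 4.5(ii). But if $D'$ is nonempty, it ends with $x$ and $\mathrm{tgt}(x)\ne\eta$, so $x$ lies in $D$ and not in $C$. Hence $E$ meets $C'$, and is contained in it.

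3. *It is a block $y$ of $D$.* We claim that $y\le x$, which gives $y\in S'$. Otherwise, let $f$ be the first block after $y$ in $D$ that is not above $y$. In the item trail, $f$ is available both just before and just after $y$. Its source is not $\eta$, because it is not the opener. So (D) gives $\mathrm{src}(y)=\mathrm{src}(f)=\mathrm{tgt}(y)$. This is impossible, since a single item letter changes the phase.

In all three cases the block belongs to $S'$. ∎

Between two checkpoints, runs may still enumerate exponentially many ideals. We handle these with the lattices of Section 4.

*Proof of Proposition 6.2.* We explore the configurations of checkpoints, starting from the empty checkpoint.

Given a configuration $(I,(p,r))$, define a system on $P\setminus I$ with start state $r$. A block is a move from $r'$ to $r''$ if it leads $\mathcal V$ from the live state $(p,r')$ to the live state $(p,r'')$. Such a block contains an item letter: otherwise, by alternation, it would be a single backbone letter, which changes $p$. It is therefore a move of the item system, with the same source and target.

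The trails of this system are exactly the continuations of the run in which no block changes the first component. By (D), the system is disciplined. So Lemma 4.6 computes its families $\mathrm{Reach}(x)$ exactly.

For every index $x$, we record the state $(p,\mathrm{tgt}(x))$ if $P\setminus I\in\mathrm{Reach}(x)$. Then, for every block $y\notin I$, we consider the state $q=(p,\mathrm{tgt}(x))\cdot y$.

- If $q$ is a sink, we record it provided that $y$ is available at some member of $\mathrm{Reach}(x)$.
- If $q$ is live and its first component is not $p$, we list all $J\in\mathrm{Reach}(x)$ at which $y$ is available. We add the configurations $(I\cup J\cup\{y\},q)$ to the search.

Every run consists of a checkpoint followed by a trail of the associated system. Hence the search finds exactly the configurations of checkpoints, and records exactly the states reached on linear extensions.

Let $N$ be the bound of Lemma 6.5. We process at most $N$ configurations. For each of them we produce polynomially many lists, each with at most $N$ entries, in polynomial time per entry. The total time is $N^{O(1)}n^{O(1)}=n^{O(z(n)+1)}$. ∎

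This concludes the proof of Theorem 3.1.

## 7 Comparison With Other Work

**Order-incomplete data.** The model and the two decision problems are due to Amarilli, Ba, Deutch and Senellart [1]. Their certainty algorithm for cancellative monoids examines swaps of adjacent elements, and among finite monoids it applies to groups. Their other algorithms for finite accumulation restrict the input orders. Theorem 4.2 requires neither cancellation nor a restriction on the order. Our verifier adapts their idea of an automaton that reads two relations alternately.

**Constrained topological sorting.** Amarilli and Paperman [2] ask whether a labeled poset has a linear extension in a fixed regular language. Their Theorem 5.2 treats word labels and counter-free semiautomata. It gives membership in NL when the transition monoid is in **DA**, and NP-completeness otherwise. Up to trying the finitely many candidate values, this classifies $\mathrm{POSS}(M)$ for aperiodic $M$. Example 4.3 shows that certainty can be tractable outside **DA**.

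For a fixed candidate value, the complement of $\mathrm{CERT}(M)$ is a topological sorting problem for a single regular language. If P ≠ NP, Theorem 3.2 therefore also contradicts the topological sorting part of their Conjecture 2.3. A statement about monoids is considerably more demanding than one about a language. A block may hide an arbitrarily long word, and an alarm may itself be the certain value. In [2], it is by allowing word labels and arbitrary initial and final states that a dichotomy is obtained for possibility. Our results show that this does not help for certainty.

**Shuffle problems.** The NP-hardness of the shuffle problem is due to Warmuth and Haussler [13]. With the number of source words as parameter, the problem is W[2]-hard [3] and XNLP-complete [6]. The encoding of letters by lengths also appears in the scheduling reductions of [3]. In our construction the bound on this parameter is enforced by a fixed finite monoid, with no promise on the input.

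**Non-dichotomy results and other techniques.** Ladner's method [11] has been used to exclude dichotomies for fragments of existential second-order logic [8] and for constraint satisfaction over infinite domains [5]. Checking a computation by comparing two alignments of its configurations is classical [9]. Lemma 4.6 is a fixpoint computation in the style of abstract interpretation [7], over Birkhoff's representation of lattices of sets [4]. To our knowledge, the exactness of this computation on certain instances, which rests on Proposition 4.4, is new.

## 8 Conclusion

For finite aperiodic monoids, the complexity of possible answers is determined by a decidable algebraic condition. We have shown that, unless P = NP, certain answers have infinitely many complexities and an undecidable tractability boundary. This holds even when the uncertainty comes from joining two totally ordered relations.

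The monoids $M_{\mathcal T}$ are large and are built for this purpose. A decidable classification may still exist for restricted families, such as inverse monoids. It would also be useful to know for which other automata the invariants of Lemma 4.6 decide certainty, and whether the resulting algorithm can be made fast enough for query evaluation in practice.
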